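# STRONG CONVERGENCE OF AN IMPLICIT ITERATION WITH VARIABLE WEIGHTS FOR PSEUDOCONTRACTIVE MAPPINGS, AND THE FACES OF THE UNIT BALL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the implicit iteration of Thakur and Khan for a finite family of continuous pseudocontractive mappings satisfying their Condition (BT), taken with an arbitrary gauge. Their proof of strong convergence needs $\alpha_n\to0$. For arbitrary weights, we show that $\liminf\alpha_n<1$ suffices on compact convex sets exactly when every face of the unit ball is closed. It suffices on all closed convex sets, with a uniform rate, exactly when an ultrapower has this property, which covers every finite-dimensional normed space. For $\alpha_n\le b<1$ and mappings bounded on bounded sets, we also determine exactly which parameters and weights give convergence in every Banach space.

**KEYWORDS:** Implicit iteration; pseudocontractive mapping; common fixed point; face of the unit ball; ultrapower.

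**AMS Subject Classification:** 47H09, 47H10, 47J25, 46B20.

## 1. INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$. A functional $\varphi\in E^*$ *norms* $x$ if $\|\varphi\|=1$ and $\varphi(x)=\|x\|$. A mapping $T:K\to K$ is

- *nonexpansive*, if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$;
- *pseudocontractive*, if for all distinct $x,y\in K$ some $\varphi$ norming $x-y$ satisfies $\varphi(Tx-Ty)\le\|x-y\|$.

Chidume and Mutangadura [7] showed that the Mann iteration can fail for a Lipschitz pseudocontraction. Rafiq [14] and Song [17] studied an implicit version of it, and implicit schemes for finite families appear in [6, 10, 19]. López Acedo and Xu [1] combined the members of a finite family with weights that change at each step.

Thakur and Khan [18] joined these ideas. Let $T_1,\dots,T_N:K\to K$ be continuous pseudocontractions with $F=\bigcap_i Fix(T_i)\ne\emptyset$. Given $x_0\in K$, parameters $\alpha_n\in(0,1)$ and weights $\lambda^{(n)}$ in the probability simplex $\Delta\subset\mathbb R^N$, their iteration is
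$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)S_nx_n,\qquad S_n=\sum_{i=1}^N\lambda_i^{(n)}T_i.\tag{1.1}$$
A *gauge* is a nondecreasing $f:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. *Condition (BT)* asks for a gauge such that
$$\|x-S_nx\|\ge f(d(x,F))\qquad(x\in K,\ n\ge1).$$
These gauges are those of Senter and Dotson [16]. In [18] the stronger requirement $f(r)>r$ is printed; Remark 3.3 and Theorem 3.10 deal with that reading.

The main result of [18], Theorem 3.7 there, asserts strong convergence to a point of $F$ under (BT), when $\alpha_n\le b<1$ and the weights are bounded away from zero. Its proof invokes an earlier theorem that assumes $\alpha_n\to0$. We shall see that without this assumption the assertion is false. The question is therefore:

> For which parameters, which weights and which spaces does (BT) force (1.1) to converge?

Each step of (1.1) applies a resolvent of $I-S_n$. In Hilbert and uniformly convex spaces, a long step decreases the distance to a fixed point by a definite amount (Brézis and Lions [3], Bruck and Reich [5]), so changing weights cause no difficulty. For an arbitrary norm, Reich and Shafrir [15] proved asymptotic regularity of bounded orbits of one fixed resolvent. Rates under conditions like (BT) are given in [12, 13]. These results do not settle the case in which the operator changes and the unit sphere contains segments.

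Under (BT), we prove the following.

- If $\alpha_n\le b<1$ and the mappings are bounded on bounded sets, convergence is guaranteed in all Banach spaces exactly when $\liminf\alpha_n=0$ or the weights have arbitrarily long, almost constant runs (Theorem 3.2).
- Convergence on compact convex sets, for all weights and all parameters with $\liminf\alpha_n<1$, holds exactly when every face of the unit ball of $E$ is closed (Theorem 3.7).
- Such convergence on all closed convex sets, with a uniform rate, holds exactly when an ultrapower of $E$ has that property (Theorem 3.8). This includes all finite-dimensional spaces and all finite $\ell_1$- or $\ell_\infty$-sums of uniformly convex spaces.
- For a linear gauge, arbitrary weights and $\liminf\alpha_n<1$ also suffice in uniformly smooth spaces. Smoothness of power type allows $\alpha_n\to1$ slowly (Theorem 3.10).

## 2. PRELIMINARIES

We use Deimling's theorem [9]: a continuous $T:K\to K$ has a unique fixed point if it satisfies the pseudocontractive inequality with $k\|x-y\|$ on the right, for some constant $k<1$. The next two lemmas are standard.

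**Lemma 2.1.** *Let $S:K\to K$ be a continuous pseudocontraction, $A=I-S$ and $\gamma>0$.*

(i) *For $x\in K$, the equation $y+\gamma Ay=x$ has a unique solution $y=R_\gamma x\in K$. The mapping $R_\gamma$ is nonexpansive and fixes every point of $Fix(S)$.*

(ii) *If $y=R_\gamma x$ and $0<t\le1$, then $R_{t\gamma}(tx+(1-t)y)=y$.*

(iii) *$\varphi(Ax-Ay)\ge0$ for every $\varphi$ norming $x-y$. Hence convex combinations of continuous pseudocontractive self-mappings of $K$ are pseudocontractive.*

*Proof.* Apply Deimling's theorem to $y\mapsto(x+\gamma Sy)/(1+\gamma)$. The inequality $\|x-y\|\le\|x-y+\gamma(Ax-Ay)\|$ gives the rest of (i), and uniqueness gives (ii).

The same inequality yields $\|x-R_\gamma x\|\le\gamma\|Ax\|$. So $(x-R_\gamma x)/\gamma=AR_\gamma x\to Ax$ as $\gamma\to0$. By nonexpansiveness, $\varphi\big((x-R_\gamma x)-(y-R_\gamma y)\big)\ge0$. Divide by $\gamma$ and let $\gamma\to0$. □

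Put $\gamma_n=(1-\alpha_n)/\alpha_n$ and $A_n=I-S_n$. Then (1.1) reads
$$x_{n-1}=x_n+\gamma_nA_nx_n.\tag{2.1}$$
Since $F$ is closed, (BT) implies $Fix(S_n)=F$ for all $n$.

**Lemma 2.2.** *The sequences $\|x_n-p\|$, $p\in F$, and $d(x_n,F)$ are nonincreasing. If $\inf_nd(x_n,F)=0$, then $x_n$ converges to some $x^*\in F$, and $\|x_n-x^*\|\le2d(x_n,F)$.*

*Proof.* Monotonicity follows from Lemma 2.1(i). It gives $\|x_m-x_n\|\le2d(x_n,F)$ for $m\ge n$, and the rest follows. □

Let $B$ be the closed unit ball of $E$. A *face* of $B$ is a convex set $\Phi\subset B$ such that $u,v\in B$, $0<t<1$ and $tu+(1-t)v\in\Phi$ imply $u,v\in\Phi$. Every face other than $B$ lies in the unit sphere. The smallest face containing a unit vector $e$ is (see [2])
$$\Phi(e)=\bigcup_{0<s<1}\Phi_s(e),\qquad \Phi_s(e)=\{u\in B:\|e-su\|\le1-s\},$$
and $\Phi_s(e)$ grows as $s$ decreases.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $E_{\mathcal U}$ consists of classes $[z_m]$ of bounded sequences in $E$, normed by $\lim_{\mathcal U}\|z_m\|$.

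**Definition 2.3.** $E$ has *closed faces* if every face of $B$ is norm closed. It has *super-closed faces* if $E_{\mathcal U}$ has closed faces.

**Example 2.4.**

(i) A face is the intersection of $B$ with its affine hull, so finite-dimensional faces are closed. Thus strictly convex spaces have closed faces. Finite-dimensional spaces and uniformly convex spaces have super-closed faces, because both classes are stable under ultrapowers.

(ii) Both properties pass to finite $\ell_\infty$- and $\ell_1$-sums. A face of the ball of $X\oplus_\infty Y$ is a product of faces of the two balls. A face of the ball of $X\oplus_1Y$ is the convex hull of two such faces, possibly empty. Both operations preserve closedness, and ultrapowers commute with finite sums.

(iii) $c_0$ has closed faces. In a nonempty face $\Phi\neq B$, choose $e$ for which the finite set $I=\{k:|e_k|=1\}$ is smallest. Then $\Phi=\{u\in B:u_k=e_k\text{ for }k\in I\}$.

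(iv) The finitely supported probability vectors form a nonclosed face in $\ell_1$. In $C[0,1]$, so do the elements of $B$ that equal $1$ near $0$.

**Lemma 2.5.** *If $E$ has closed faces and $\|e\|=1$, then $\Phi(e)=\Phi_s(e)$ for some $s\in(0,1)$.*

*Proof.* Otherwise choose $u_k\in\Phi(e)\setminus\Phi_{4^{-k}}(e)$ for $k\ge1$. Since $\Phi(e)$ is closed and convex, $u=\sum2^{-k}u_k$ lies in some $\Phi_s(e)$. Then
$$\|e-s2^{-k}u_k\|\le\|e-su\|+s(1-2^{-k})\le1-s2^{-k}.$$
Hence $u_k\in\Phi_{s2^{-k}}(e)\subset\Phi_{4^{-k}}(e)$ for large $k$, a contradiction. □

## 3. MAIN RESULTS

We first allow every space and ask which parameters work. The two-index inequality below is of the type used by Kobayashi [11]. Our comparison function was suggested by the random walk approach of Cominetti, Soto and Vaisman [8] to the Mann iteration.

**Lemma 3.1.** *Let $x_0,\dots,x_n$ satisfy (2.1) and have mutual distances at most $D$. Suppose $\|S_{k+1}x_i-S_kx_i\|\le v_k$ for $1\le i\le k<n$. Then*
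$$\|A_nx_n\|\le\frac{3D}{\Gamma}+\sum_{k=1}^{n-1}v_k,\qquad\text{where }\Gamma^2=\sum_{k=1}^n\gamma_k^2.$$

*Proof.* Write $d_{i,k}=\|x_i-x_k\|$ and $V_k=\sum_{l<k}v_l$. For an array $a$ and $1\le i<k\le n$, put
$$(La)_{i,k}=\frac{a_{i,k}-a_{i-1,k}}{\gamma_i}+\frac{a_{i,k}-a_{i,k-1}}{\gamma_k}.$$
If $\varphi$ norms $x_k-x_i$, then (2.1) gives $d_{i,k-1}\ge d_{i,k}+\gamma_k\varphi(A_kx_k)$ and $d_{i-1,k}\ge d_{i,k}-\gamma_i\varphi(A_ix_i)$. By Lemma 2.1(iii),
$$(Ld)_{i,k}\le\varphi(A_ix_i-A_kx_k)\le\varphi(A_ix_i-A_kx_i)\le V_k-V_i.$$
For $0\le i\le k\le n$, set $g=\Gamma^{-1}\sum_{i<l\le k}\gamma_l$ and
$$G_{i,k}=D\Big(3g-g^2+\Gamma^{-2}\sum_{i<l\le n}\gamma_l^2\Big)+\sum_{i<l\le k}\gamma_lV_l.$$
Direct computation gives $(LG)_{i,k}=D\gamma_k/\Gamma^2+V_k-V_i\ge(Ld)_{i,k}$.

We claim that $d_{i,k}\le G_{i,k}$ whenever $g\le2$, and argue by induction on $i+k$. The claim is clear if $i=k$. If $i=0$ or $1\le g\le2$, then $G_{i,k}\ge D$. In the remaining case, the pairs $(i-1,k)$ and $(i,k-1)$ have $g\le2$, because $\gamma_i\le\Gamma$. The claim then follows from $L(d-G)\le0$.

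Finally, $\gamma_n\|A_nx_n\|=d_{n-1,n}\le G_{n-1,n}=\gamma_n(3D/\Gamma+V_n)$. □

**Theorem 3.2.** *Let $\alpha_n\in(0,b]$ with $b<1$, and let $\lambda^{(n)}\in\Delta$. The following are equivalent.*

(a) *For all $E$, $K$, $x_0$, and all continuous pseudocontractions $T_i$ that are bounded on bounded sets and satisfy (BT), the sequence (1.1) converges strongly to a point of $F$.*

(b) *Either $\liminf\alpha_n=0$, or*
$$\liminf_{n\to\infty}\sum_{k=n}^{n+\ell-1}\|\lambda^{(k+1)}-\lambda^{(k)}\|_1=0\quad\text{for every }\ell\ge1.\tag{3.1}$$

*If $\liminf\alpha_n=0$, the boundedness assumption is not needed. If (b) fails, then (a) fails for nonexpansive mappings and a linear gauge.*

*Proof.* (b)⇒(a). By Lemma 2.2 the orbit has finite diameter $D$. By that lemma and (BT), it suffices to show $\liminf\|A_nx_n\|=0$. If $\liminf\alpha_n=0$, use $\|A_nx_n\|\le D/\gamma_n$. Otherwise put $M=\sup_{i,n}\|T_ix_n\|$. Lemma 3.1, applied to $x_{n-1},\dots,x_{n+\ell}$, gives
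$$\|A_{n+\ell}x_{n+\ell}\|\le\frac{3Db}{(1-b)\sqrt{\ell+1}}+M\sum_{k=n}^{n+\ell-1}\|\lambda^{(k+1)}-\lambda^{(k)}\|_1.$$
Take the lower limit in $n$, and then let $\ell\to\infty$.

(a)⇒(b). Suppose (b) fails. Then $N\ge2$, and the $\gamma_n$ lie in a compact subinterval of $(0,\infty)$. Choose a continuous $y_0:[\frac12,1]\to\Delta$ which is not differentiable at $\frac34$, and define
$$(1+\kappa\gamma_n)y_n(\kappa)=y_{n-1}(\kappa)+\kappa\gamma_n\lambda^{(n)}.\tag{3.2}$$
Each $y_n$ takes values in $\Delta$. It is not differentiable at $\frac34$, so it is not constant. We claim that
$$\rho:=\inf_{n\ge0,\ w\in\Delta}\ \max_{\kappa,i}\big(w_i-y_n(\kappa)_i\big)>0.$$

If not, then, since coordinates sum to one, some sequence $y_{n_m}$ converges uniformly to a constant $w\in\Delta$. Necessarily $n_m\to\infty$. Passing to a diagonal subsequence, assume $\gamma_{n_m-k}\to g_k$ and $\lambda^{(n_m-k)}\to\omega_k$ for each $k\ge0$. Iterating (3.2) and using dominated convergence, we obtain
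$$H(\kappa):=\sum_{k\ge0}\frac{\kappa g_k\,(\omega_k-w)}{\prod_{l=0}^k(1+\kappa g_l)}=0\qquad(\tfrac12\le\kappa\le1).$$
The series is holomorphic on $\operatorname{Re}\kappa>0$, so it vanishes there. If $k$ were the first index with $\omega_k\ne w$, then $\kappa^kH(\kappa)$ would tend to $(\omega_k-w)/\prod_{l<k}g_l\ne0$ as $\kappa\to+\infty$. Thus every $\omega_k$ equals $w$. This gives (3.1) along $n=n_m-\ell$, a contradiction. The claim is proved.

Let $K=E=C([0,1]\times[\frac12,1]\times\{1,\dots,N\})$, and define
$$x_n(t,\kappa,i)=1-t\,y_n(\kappa)_i,\qquad\sigma(z)=\big(1-\inf_n\|z-x_n\|\big)_+,$$
$$(T_jz)(t,\kappa,i)=(1-\kappa)z(t,\kappa,i)+\kappa\big(\sigma(z)-t\delta_{ij}\big)_+.$$
The function $\sigma$ is 1-Lipschitz, and $\sigma(0)=0$ because $\|x_n\|=1$. So each $T_j$ is nonexpansive and fixes $0$.

Given $z\in E$ and $w\in\Delta$, write $s=\sigma(z)$ and $S=\sum w_jT_j$. Then
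$$z-Sz=\kappa(z-z^*),\qquad z^*(t,\kappa,i)=s-w_i\min(s,t).$$
For $z=x_n$ we have $s=1$, and (3.2) shows that $\{x_n\}$ satisfies (2.1).

For general $z$, the value of $x_n-z^*$ at $t=s$ is $1-s+s(w_i-y_n(\kappa)_i)$. Hence $\|x_n-z^*\|\ge1-s+\rho s$ for all $n$, and so
$$\rho s\le\sigma(z)-\sigma(z^*)\le\|z-z^*\|\le2\|z-Sz\|.$$
Since $\rho\le 1$, we get $\|z\|\le\|z-z^*\|+s\le(4/\rho)\|z-Sz\|$. Thus $F=\{0\}$ and (BT) holds with $f(r)=\rho r/4$. But $\|x_n\|=1$ for all $n$. □

**Remark 3.3.** Condition (b) fails for $\alpha_n=\frac12$ and weights alternating between $(\frac45,\frac15)$ and $(\frac15,\frac45)$. In the resulting example, replace $T_j$ by $I-a(I-T_j)$ with $a>4/\rho$, and $\alpha_n$ by $a/(a+1)$. The new mappings are Lipschitz pseudocontractions of $E$, the orbit is unchanged, and now $f(r)>r$. So [18, Theorem 3.7] needs an additional hypothesis under either reading of (BT).

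We now allow all weights and ask which spaces work. It is classical that a nonexpansive mapping preserves the intersection of two touching balls centred at fixed points (see [4]). The next lemma obtains such invariance although one of the centres is not fixed.

**Lemma 3.4.** *Let $X$ be a Banach space with closed faces, $C\subset X$ a closed convex set containing $0$, and $R:C\to C$ nonexpansive with $R0=0$. Suppose $x,y\in C$ satisfy*
$$\|x\|\le\|y\|=r,\qquad r>0,\qquad R\big(\tfrac12(x+y)\big)=y.$$
*Then there is $s>0$ such that, for every $\eta>0$, some $q\in C$ has $\|q-Rq\|<\eta$ and $\|y-Rq\|\le r-s$.*

*Proof.* Rescale so that $r=1$, and put $u=\frac12(x+y)$. Then $1=\|Ru\|\le\|u\|\le1$. Moreover $y\in\Phi(u)$, so $\Phi(y)\subset\Phi(u)$. By Lemma 2.5, choose $s$ with $\Phi(u)=\Phi_s(u)$. The set
$$Z=\{z\in C:\|z\|\le s,\ \|u-z\|\le1-s\}$$
is closed, bounded and convex, and it contains $su$.

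For $z\in Z$, nonexpansiveness gives $\|Rz\|\le s$ and $\|y-Rz\|\le1-s$. Hence
$$s^{-1}Rz\in\Phi(y)\subset\Phi(u)=\Phi_s(u),$$
that is, $Rz\in Z$. Take for $q$ the fixed point of the contraction $z\mapsto tsu+(1-t)Rz$ on $Z$, with $t>0$ small. □

**Lemma 3.5.** *Fix a gauge $f$ and numbers $\gamma_*,\varepsilon,D>0$. Assume one of the following:*

(A) *$E$ has super-closed faces, and $K$ ranges over all its nonempty closed convex subsets;*

(B) *$E$ has closed faces, and $K$ is a fixed compact convex set.*

*Then there is $\delta>0$ with the following property. Let $S:K\to K$ be a continuous pseudocontraction with $F=Fix(S)\ne\emptyset$ and $\|z-Sz\|\ge f(d(z,F))$ on $K$. If $y=R_\gamma x$ with $\gamma\ge\gamma_*$, $d(x,F)\le D$ and $d(y,F)\ge\varepsilon$, then*
$$d(y,F)\le d(x,F)-\delta.$$

*Proof.* Otherwise there are data $K_m,S_m,F_m,x_m,y_m$ violating the conclusion for $\delta=1/m$. Choose $p_m\in F_m$ with $\|x_m-p_m\|\le d(x_m,F_m)+1/m$, and translate the $m$-th set of data so that $p_m$ becomes $0$. Then
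$$d(y_m,F_m)\le\|y_m\|\le\|x_m\|\le d(y_m,F_m)+2/m.$$
By Lemma 2.1(ii), we may move $x_m$ towards $y_m$ so that the resolvent parameter becomes $\gamma_*$. The displayed inequalities remain true. Let $R^m$ be the resolvent of $I-S_m$ with parameter $\gamma_*/2$. Then $R^m0=0$ and $R^m(\frac12(x_m+y_m))=y_m$.

Let $C=\{[z_m]:z_m\in K_m\}\subset E_{\mathcal U}$. This set is convex. It is closed, being the zero set of the 1-Lipschitz function $[z_m]\mapsto\lim_{\mathcal U}d(z_m,K_m)$. In case (B), compactness shows that $C$ is a translate of $K$ in the canonical copy of $E$. So in both cases Lemma 3.4 applies to
$$R[z_m]=[R^mz_m],\qquad x=[x_m],\qquad y=[y_m],\qquad r=\lim_{\mathcal U}d(y_m,F_m)\ge\varepsilon.$$

Take $s$ from that lemma, and $q=[q_m]$ for $\eta=\frac12\gamma_*f(s/2)$. Put $z_m=R^mq_m$. For $\mathcal U$-almost all $m$,
$$\|z_m-S_mz_m\|=\frac2{\gamma_*}\|q_m-z_m\|<f(s/2),$$
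and hence $d(z_m,F_m)<s/2$. Therefore $r\le\|y-Rq\|+s/2\le r-s/2$, a contradiction. □

Conversely, any nonclosed face produces a counterexample in the given norm.

**Lemma 3.6.** *Suppose the unit ball of a Banach space $X$ has a nonclosed face. Let $\alpha_n=\frac12$, and let $\lambda^{(n)}$ be $(\frac45,\frac15)$ for odd $n$ and $(\frac15,\frac45)$ for even $n$. Then there are a compact convex $K\subset X$ and nonexpansive mappings $T_1,T_2:X\to K$ such that $F=\{0\}$, (BT) holds on $X$, and some orbit of (1.1) in $K$ has $\|x_n\|=1$ for all $n$.*

*Proof.* Let $\Phi$ be a nonclosed face. It misses the open ball, so some $\varphi\in X^*$ of norm one equals $1$ on $\Phi$. The set $P=\{z:\varphi(z)=\|z\|\}$ is a closed convex cone. Write $z\preceq z'$ if $z'-z\in P$. Let $P_0\subset P$ be the convex cone generated by $\Phi$.

*Step 1: a sequence in $P_0$.* Fix $\bar u\in\overline\Phi\setminus\Phi$, and let $h\in P_0$ and $t>0$. Suppose $t\bar u\preceq h$. Since the norm is additive on $P$, the point $h/\|h\|\in\Phi$ is then a convex combination of points of the ball in which $\bar u$ has positive weight. This forces $\bar u\in\Phi$, which is false. So $t\bar u\not\preceq h$. As $P$ is closed, $tu\not\preceq h$ for $u\in\Phi$ near $\bar u$. Thus for each $h\in P_0$ there are arbitrarily small $v\in P_0$ with $v\not\preceq h$.

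Start with $v_0\in\Phi$ and choose $v_k\in P_0$, $k\ge1$, inductively so that
$$\beta_k:=d\Big(5\sum_{l<k}v_l-v_k,\ P\Big)>0,\qquad\|v_k\|\le2^{-k}\min\{1,\beta_1/5,\dots,\beta_{k-1}/5\}.$$
Then $v_k\neq0$ and $5\sum_{l>k}\|v_l\|<\beta_k$. Hence
$$v_k\not\preceq5\sum_{l\ne k}v_l\qquad(k\ge1).\tag{3.3}$$

*Step 2: two curves.* For $i=1,2$, place adjacent intervals of lengths $\|v_k\|$, for $k\ge1$ with $k\equiv i\pmod2$, in $[0,1]$, accumulating at $0$ as $k\to\infty$. Let $h_i$ equal $v_k/\|v_k\|$ on the corresponding interval, and $v_0$ on the rest of $[0,1]$. Put $c_i(s)=\int_0^sh_i$.

Each $c_i$ is 1-Lipschitz, takes values in $P$, and satisfies $\varphi(c_i(s))=s$. For $s>0$, we have $v_k\preceq c_i(s)$ for all large $k\equiv i$. Writing $i'=3-i$, set
$$\tilde c_i=\tfrac45c_i+\tfrac15c_{i'},\qquad o_i=\tfrac35c_i(1)+\tfrac25c_{i'}(1).$$
Then $\|o_i\|=\varphi(o_i)=1$. If $\tilde c_i(s)\preceq o_j$ for some $i,j$ and some $s>0$, then for some $k\ge1$
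$$\tfrac45v_k\preceq\tilde c_i(s)\preceq o_j\preceq\tfrac35v_k+\sum_{l\ne k}v_l,$$
contrary to (3.3). Therefore
$$\|o_j-\tilde c_i(s)\|>\varphi(o_j-\tilde c_i(s))=1-s\qquad(0<s\le1).\tag{3.4}$$

*Step 3: the mappings.* Define
$$\sigma(z)=\max_{j=1,2}\big(\|o_j\|-\|z-o_j\|\big)_+,\qquad\psi(s)=s-\max_{i=1,2}\sigma(\tilde c_i(s)),\tag{3.5}$$
and $T_i=c_i\circ\sigma$. These mappings are nonexpansive and fix $0$. They take values in the compact set $K=\overline{\mathrm{conv}}\,(c_1[0,1]\cup c_2[0,1])$. The function $\psi$ is nondecreasing because $\sigma\circ\tilde c_i$ is 1-Lipschitz. Also $\psi(0)=0$, and (3.4) gives $0<\psi(s)\le s$ for $s>0$.

For $z\in X$ and $s=\sigma(z)$, we have $S_nz=\tilde c_i(s)$ with $i\equiv n\pmod 2$. Thus
$$\psi(s)\le\|z-S_nz\|,\qquad\|z\|\le\|z-S_nz\|+s,\tag{3.6}$$
where the first inequality comes from $\psi(s)\le\sigma(z)-\sigma(S_nz)$. Considering separately $s\ge\|z\|/2$ and $s<\|z\|/2$, we get $\|z-S_nz\|\ge f(\|z\|)$ for the gauge $f(r)=\psi(\min\{r/2,1\})$. So $F=\{0\}$ and (BT) holds.

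Finally, $\sigma(o_i)=1$ and $o_i=\frac12o_{i'}+\frac12\tilde c_i(1)$. Hence $o_2,o_1,o_2,\dots$ is an orbit of (1.1). □

**Theorem 3.7.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ has closed faces.*

(b) *For every compact convex $K\subset E$, all weights, every finite family of continuous pseudocontractions on $K$ satisfying (BT), and all parameters with $\liminf\alpha_n<1$, each orbit of (1.1) converges strongly to a point of $F$.*

*Proof.* Lemma 3.6 gives (b)⇒(a). Assume (a), and choose $b<1$ such that $\alpha_n\le b$ infinitely often. Suppose $d(x_n,F)\ge\varepsilon>0$ for all $n$. Apply Lemma 3.5(B) with $\gamma_*=(1-b)/b$ and $D=d(x_0,F)$. The nonincreasing sequence $d(x_n,F)$ then drops by at least $\delta$ infinitely often, which is impossible. Lemma 2.2 completes the proof. □

We come to the main theorem, in which no compactness is assumed.

**Theorem 3.8.** *For a real Banach space $E$, the following are equivalent.*

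(a) *$E$ has super-closed faces.*

(b) *For every gauge $f$, every $b\in(0,1)$ and all $D,\varepsilon>0$, there is an integer $\nu$ with the following property. Take any closed convex $K\subset E$, any weights, any finite family of continuous pseudocontractions on $K$ satisfying (BT) with $f$, and any $x_0\in K$ with $d(x_0,F)\le D$. Then $d(x_n,F)\le\varepsilon$ as soon as $\nu$ of the numbers $\alpha_1,\dots,\alpha_n$ are at most $b$.*

*In such a space, under (BT) and $\liminf\alpha_n<1$, the sequence (1.1) converges strongly to some $x^*\in F$, whatever the weights. If moreover $f(r)=cr$ and $\alpha_n\le b<1$ for all $n$, then*
$$\|x_n-x^*\|\le2\theta^nd(x_0,F),$$
*where $\theta<1$ depends only on $E$, $b$ and $c$.*

*Proof.* Assume (a), and take $\delta$ from Lemma 3.5(A) with $\gamma_*=(1-b)/b$. Any integer $\nu>D/\delta$ satisfies (b), and Lemma 2.2 gives strong convergence.

If $f(r)=cr$, the hypothesis on $S$ in Lemma 3.5 is invariant under dilations. So in a step with $x_{n-1}\notin F$ we may normalize $d(x_{n-1},F)=1$. The lemma with $D=1$ and $\varepsilon=\frac12$ gives $d(x_n,F)\le\theta\,d(x_{n-1},F)$ for $\theta=\max\{\frac12,1-\delta\}$. The stated bound follows from Lemma 2.2.

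Now suppose (a) fails. Carry out the construction of Lemma 3.6 in $X=E_{\mathcal U}$, and keep its notation, parameters, weights and gauge $f$. We transfer it to $E$.

Represent each of the countably many values of $h_i$ by a sequence of unit vectors of $E$. Integration gives 1-Lipschitz curves $c_i^m:[0,1]\to E$ with $c_i^m(0)=0$. The lengths of the intervals are summable, so $[c_i^m(s)]=c_i(s)$ for all $s$. Define $\tilde c_i^m$, $o_i^m$, $\sigma_m$ and $\psi_m$ from these curves as in Step 2 and (3.5). Then $\sigma_m:E\to[0,1]$ is 1-Lipschitz and $\sigma_m(0)=0$. The $\psi_m$ are equi-Lipschitz and converge pointwise to $\psi$ along $\mathcal U$. Hence
$$\eta_m:=\sup_s|\psi_m(s)-\psi(s)|\to0\quad\text{along }\mathcal U.$$

Put $T_i^mz=c_i^m\big((\sigma_m(z)-\eta_m)_+\big)$. These are nonexpansive mappings of $E$ fixing $0$. Let $S_n^m$ be their weighted combinations. If $s=(\sigma_m(z)-\eta_m)_+$ is positive, then
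$$\|z-S_n^mz\|\ge\sigma_m(z)-\sigma_m(S_n^mz)\ge\eta_m+\psi_m(s)\ge\psi(s).$$
The inequality $\|z-S_n^mz\|\ge\psi(s)$ is trivial for $s=0$, and $\|S_n^mz\|\le s$ always. So (3.6) holds. Every family $\{T_1^m,T_2^m\}$ therefore has $F=\{0\}$ and satisfies (BT) with the same gauge $f$.

Let $\{x_n^m\}_n$ be its orbit from $o_2^m$, which lies in the unit ball. The $T_i^m$ induce $T_i$ on $E_{\mathcal U}$, and each step of (1.1) has a unique solution. Hence the classes $[x_n^m]$ form the orbit $o_2,o_1,o_2,\dots$, and $\lim_{\mathcal U}\|x_n^m\|=1$ for every $n$. Thus (b) fails for this $f$, with $b=\varepsilon=\frac12$ and $D=1$. □

**Corollary 3.9.** *A real Banach space is finite-dimensional if and only if, in every equivalent norm, (BT) and $\liminf\alpha_n<1$ always imply strong convergence of (1.1) to a point of $F$.*

*Proof.* In finite dimension, use Theorem 3.8 and Example 2.4(i). Otherwise write $E=\mathbb R\times Y$, take a normalized basic sequence $\{y_k\}$ in $Y$, and let $Q=\{\sum2^{-k}t_ky_k:0\le t_k\le1\}$. Since $Q$ is compact, convex and contains $0$, the convex hull of
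$$\{1\}\times Q,\qquad\{-1\}\times(-Q),\qquad\{0\}\times B_Y$$
is the closed unit ball of an equivalent norm. It has $\{1\}\times Q$ as a face. The points of this face with only finitely many $t_k\ne0$ form a nonclosed face, so Lemma 3.6 applies. □

For a linear gauge, smoothness gives an approximate form of Lemma 3.4, and this is enough. Recall the modulus
$$\rho_E(\tau)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\|x\|=1,\ \|h\|\le\tau\}.$$
The ratio $\rho_E(\tau)/\tau$ is nondecreasing, and $E$ is uniformly smooth when it tends to $0$ with $\tau$.

**Theorem 3.10.** *Let $E$ be uniformly smooth, let the weights be arbitrary, and let (BT) hold with $f(r)=cr$, $c>0$. Then (1.1) converges strongly to a point of $F$ if $\liminf\alpha_n<1$. If $\rho_E(\tau)\le C\tau^q$ with $1<q\le2$, it suffices that $\sum(1-\alpha_n)^{q/(q-1)}=\infty$.*

*Proof.* Put $t_n=\min\{1,c\gamma_n/16\}$, and let $s_n$ be the largest $s\in(0,\frac12]$ with $\rho_E(2s)\le t_ns/2$. Either hypothesis gives $\sum t_ns_n=\infty$. By Lemma 2.2, it suffices to prove
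$$(1+\tfrac12t_ns_n)\,d(x_n,F)\le d(x_{n-1},F).\tag{3.7}$$

Drop the index, and write $x=x_{n-1}$, $y=x_n$. We may assume $y\notin F$. Given $p\in F$, translate and dilate so that $p=0$ and $\|y\|=1\le\|x\|$. By the contraction principle there is $z\in K$ with $\|z\|\le s$ and
$$z=R_{\gamma/2}\zeta,\qquad\zeta=(1-t)z+tsy.$$
Then $\|Az\|=2\|\zeta-z\|/\gamma\le4ts/\gamma\le cs/4$, so $d(z,F)\le s/4$.

Since $y=R_{\gamma/2}(\frac12(x+y))$, $\|\zeta\|\le s$ and $\|y-\zeta\|\ge\frac12$,
$$\begin{aligned}\|y-z\|&\le\tfrac12(\|x\|-1)+\tfrac12(\|y\|+\|y-2\zeta\|)\\&\le\tfrac12(\|x\|-1)+\|y-\zeta\|+\tfrac12\rho_E(2s)\\&\le(\|x\|-1)+(1-t)\|y-z\|+t(1-s)+\tfrac14ts.\end{aligned}$$
Hence $d(y,F)\le1-\frac s2+(\|x\|-1)/t$. Since $d(y,F)\le1$, this gives
$$(1+\tfrac12ts)\,d(y,F)\le t\,d(y,F)+1-t+\tfrac12ts\le\|x\|.$$
Undo the normalization and take the infimum over $p$ to obtain (3.7). □

**Remark 3.11.** The necessity parts of Theorems 3.7 and 3.8, and of Corollary 3.9, use gauges that need not be linear. For noncompact $K$ and convergence without a uniform rate, we have shown that super-closed faces are sufficient and closed faces are necessary. We do not know the exact class of spaces in that case.
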